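# An Optimal Reduction of Positive–Unlabeled Learning to Multiple Testing with a Known Null

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive–unlabeled (PU) learning is a multiple testing problem whose null distribution is known only through a sample. A classifier makes the problem one–dimensional, but p–values computed against the shared sample are dependent, so methods for a known null have been carried over one at a time. We give a single reduction that carries over every guarantee resting on independent uniform null p–values. From $m$ positive and $n$ unlabeled observations and an arbitrary classifier, it produces such p–values on $K$ score cells, up to a total variation error of order $(m+n)e^{-\Omega(m/K)}$. The mixture proportion and the likelihood ratio of each cell are unchanged.

The reduction erases some observations at random. An observation is kept with nearly the probability that a point with its score belongs to the positive sample. We prove that this is the largest probability possible, by characterizing all limiting joint laws of oracle p–values and valid p–values. The error exponent also has the optimal order. For Lipschitz likelihood ratios, we deduce that PU learning and multiple testing with $\min(m,n)$ p–values are equivalent experiments up to constant factors in sample size.

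## 1 Introduction

Consider independent samples

$$X_1,\ldots,X_n\sim F=\alpha F_0+(1-\alpha)F_1,\qquad X_{L,1},\ldots,X_{L,m}\sim F_1,\tag{1}$$

called the unlabeled set $U$ and the positive set $P$. Here $\alpha<1$, and $F$ and $F_1$ are unknown, with densities $f$ and $f_1$. One wants to estimate the identifiable part of $\alpha$,

$$\alpha_0=1-\operatorname*{ess\,inf}_{F_1} f/f_1,$$

and to classify $U$ using $C_{01}=(1-\alpha)f_1/f$. Methods for this mixture proportion estimation (MPE) problem include those of Scott (2015), Ramaswamy et al. (2016) and Garg et al. (2021).

Blanchard et al. (2010) observed that Model (1) generalizes multiple testing, with $F_1$ as the null distribution and $C_{01}$ as the local false discovery rate (FDR). When $F_1$ is known and one–dimensional, a large set of tools is available (Storey, 2002; Genovese and Wasserman, 2004; Langaas et al., 2005; Meinshausen and Rice, 2006; Patra and Sen, 2016).

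Lin and Long (2018) named two obstacles to using these tools in PU learning: the data are multivariate, and the null is only sampled. They removed the first with a classifier trained on $P$ versus $U$. For the second they reanalyzed two estimators, assuming a polynomial rate for the classifier and bounded score densities. They suggested that other known–null methods could be included as well.

The second obstacle has since been studied under the names conformal and semi–supervised multiple testing. The Benjamini–Hochberg and Storey procedures survive the dependence among the p–values, while Fisher's combination test does not (Bates et al., 2023; Mary and Roquain, 2022; Marandon et al., 2024). Further methods have each needed their own analysis or calibration (Gazin et al., 2024; Gao and Roquain, 2026; Song et al., 2026).

Two general devices exist. One can give each unlabeled observation its own block of positives, but at $m=n$ this leaves one comparison per observation. Alternatively, the calibration–conditional p–values of Bates et al. (2023), which are the closest earlier work, are conditionally independent and conservative with high probability. Their conditional null law remains unknown and is not uniform. They therefore do not yield the mixture with a known component on which MPE theory rests.

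In this work we remove the second obstacle itself.

1. We thin $U$ in such a way that its null distribution becomes known. No assumption is made on the distributions, the classifier or the ratio $m/n$ (Theorem 1).
2. We characterize everything that valid p–values can achieve in the limit. It follows that our thinning keeps as much data as possible (Theorem 2). Its error exponent is also of optimal order (Theorem 3).
3. Every distribution–free known–null lower confidence bound for the mixture proportion becomes valid in Model (1) (Theorem 4). For Lipschitz likelihood ratios, the two problems are equivalent up to constant factors in sample size, at every degree of class imbalance (Theorem 5).

The main tool is a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005) that produces a whole batch of coins at the rate allowed by Fisher information. Dughmi et al. (2017) used Bernoulli factories for black–box reductions in mechanism design. We borrow the Poisson clock of Huber (2017). Replacing a signed kernel by its positive part is an idea used by Lou et al. (2024).

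Section 2 describes the procedure. Section 3 states its guarantee and its optimality. Section 4 treats estimation of $\alpha_0$, Section 5 works out examples, and Section 6 concludes. Theorems are proved in Appendix A.1, and the lemmas they need are in Appendix A.2.

## 2 Background and Proposed Procedure

### 2.1 Multiple Testing with a Sampled Null

Let $C_n$ be any real–valued classifier. As in Lin and Long (2018), it is trained on separate data, and we condition on it. The *scores* are $S_i=C_n(X_i)$ and $S_{L,j}=C_n(X_{L,j})$, with distributions $G$ and $G_L$. Ties are broken by independent uniform variables, so $G_L$ may be taken continuous. The *oracle p–values* are $G_L(S_i)$.

A *scheme* is a randomized rule that maps the $m+n$ scores to $p_1,\ldots,p_n\in[0,1]$.

**Definition.** A scheme is *$\delta$–valid* if the following holds for every continuous $G_L$, every set of nulls $H\subset\{1,\ldots,n\}$, and all fixed values of $(S_i)_{i\notin H}$. When the other scores are i.i.d. from $G_L$, the law of the output is within total variation distance $\delta$ of a law under which $(p_i)_{i\in H}$ are i.i.d. uniform and independent of $(p_i)_{i\notin H}$.

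Suppose a procedure controls the expectation of a loss in $[0,1]$, such as the false discovery proportion, under these classical conditions. Then it controls the same expectation up to $\delta$ when applied to the output of a $\delta$–valid scheme.

Throughout, $A$ and $a$ are positive absolute constants whose values may change between occurrences.

### 2.2 Thinning Makes the Null Known

Divide the score axis into cells $B_1,\ldots,B_K$ with unknown null probabilities $q_b=G_L(B_b)$. Choose known numbers $c_b\le q_b$. Suppose each unlabeled observation in $B_b$ could be kept, independently, with probability

$$w_b=c_b/q_b.$$

A null observation would then be kept in cell $b$ with the known probability $c_b$.

The difficulty is that $w_b$ is unknown, and using one estimate of it for all the coins makes them dependent. A heuristic shows how much room there is to repair this. If $w$ is estimated from $\ell$ positives and used for $k$ coins, the estimation error adds about $k^2w^2/\ell$ to the variance of the number of heads. This must fit inside the binomial variance $kw(1-w)$, which requires $w\le \ell/(\ell+k)$.

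The procedure below approaches this threshold. It makes the coins underdispersed given the estimate, so as to cancel the estimation error.

### 2.3 Workflow

Fix $\epsilon\in(0,1/20]$ and an integer $K\ge2$ with $M:=m/K\ge\epsilon^{-4}$. For positive integers $k,\ell$ and $t>0$, define

$$\Phi_t(z)=\sum_{j=0}^k\binom kj\frac{t^j(z-1)^j}{\ell(\ell+1)\cdots(\ell+j-1)}.\tag{2}$$

The routine $\mathrm{Coins}(t;k,\ell)$ returns $k$ bits. If $1/4\le t(\ell+k)/\ell^2\le1-\epsilon$, it draws $s\in\{0,\ldots,k\}$ with probability proportional to the positive part of the coefficient of $z^s$ in $\Phi_t$. It then places $s$ ones uniformly at random. For other $t$ it returns zeros.

- **Step 1.** Put $\ell_0=\lfloor\epsilon M\rfloor$ and set aside the first $K\ell_0-1$ positive scores. Their order statistics of ranks $\ell_0,2\ell_0,\ldots,(K-1)\ell_0$ cut the line into cells $B_1,\ldots,B_K$.

- **Step 2.** Set aside each unlabeled observation independently with probability $\epsilon$. Let $N_b'$ be the number of these in $B_b$. Put
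$$k_b=\lceil N_b'/\epsilon+\epsilon M\rceil,\qquad \ell=\lfloor(1-3\epsilon)M\rfloor,\qquad c_b=\frac{1-3\epsilon}{K}\,\frac{\ell}{\ell+k_b},$$
and $c_0=1-\sum_{b\ge1}c_b$. Cut $[0,1]$ into consecutive intervals $I_0,\ldots,I_K$ of lengths $c_0,\ldots,c_K$.

- **Step 3.** Let the remaining positives arrive, in order of index, at the times of a unit rate Poisson process. Let $T_b$ be the time of the $\ell$th arrival in $B_b$. Run $\mathrm{Coins}(c_bT_b;k_b,\ell)$, or use zeros if there is no such arrival. Keep the $j$th remaining unlabeled observation in $B_b$, in order of index, if $j\le k_b$ and the $j$th bit is one. Otherwise erase it.

- **Step 4.** Draw $p_i$ uniformly from $I_b$ if observation $i$ was kept in $B_b$, from $I_0$ if it was erased, and from $[0,1]$ if it was set aside.

The procedure uses the scores only through their ranks. We call the data set aside in Steps 1 and 2, with their indices, the *pilot*.

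## 3 Reduction to a Known Null

### 3.1 Validity

Call the pilot *regular* if $|Kq_b-1|\le\epsilon$ for all $b$. Define the *ideal output* $p_1^*,\ldots,p_n^*$ as follows. For a regular pilot, replace Step 3 by independent thinning with the unknown probabilities $w_b=c_b/q_b$. For any other pilot, let the $p_i^*$ be i.i.d. uniform.

Let $N_b$ be the total number of unlabeled scores in $B_b$, and put

$$\widehat C_b=\frac{M}{M+N_b}.$$

This is a histogram estimate of the probability that an observation with score in $B_b$ comes from $P$. For a perfect classifier it estimates $C=mf_1/(mf_1+nf)$, the function on which Lin and Long base their method.

**Theorem 1.** *Let $G_L$ be continuous and let $S_1,\ldots,S_n$ be arbitrary fixed values. Put*

$$\delta=A(m+n)\exp(-a\epsilon^4m/K).\tag{3}$$

*The output and the ideal output can be coupled, with a common pilot, so that with probability at least $1-\delta$ the pilot is regular, $p_i=p_i^*$ for all $i$, and*

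$$(1-9\epsilon)\widehat C_b\le w_b\le\widehat C_b\quad\text{for all }b.$$

*In particular, the procedure is $\delta$–valid.*

The proof is in Section A.1.1. For fixed $\epsilon$, the error is below any prescribed power of $1/(m+n)$ with $K$ of order $m/\log(m+n)$. Thus a logarithmic number of positives per cell suffices.

Cells that contain many more unlabeled than positive observations are thinned heavily. If the aim is to detect these observations, one may merge cells and reorder the intervals $I_b$ in any way determined by the pilot. For a union of $d$ cells, use $d\ell$, $\sum k_b$ and $d/K$ in place of $\ell$, $k_b$ and $1/K$. Theorem 1 then holds with $dM/(dM+\sum N_b)$ in place of $\widehat C_b$, because the bounds on $q_b$, $k_b$ and the cell counts in its proof can be added over cells.

### 3.2 What Valid P–values Can Achieve

Could another scheme stay closer to the oracle p–values? We answer this for all schemes, whether or not they use ranks or erase observations.

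Let $n/m\to\lambda\in(0,\infty)$. Consider the pair in which $G_L$ is uniform on $[0,1]$ and $G$ has a density $r$ bounded away from zero. The scores are then the oracle p–values.

A Markov kernel $W$ on $[0,1]$ is *attainable at $r$* if some sequence of $\delta_n$–valid schemes with $\delta_n\to0$ has the following property. Under this pair, the empirical distribution of $(S_i,p_i)_{i\le n}$ converges weakly, in probability, to $r(u)\,du\,W(u,dp)$. The schemes may be tailored to $r$, but must be valid for every $G_L$. Write $W\phi(u)=\int\phi(p)W(u,dp)$.

**Theorem 2.** *The kernel $W$ is attainable at $r$ if and only if it preserves the uniform distribution and*

$$\lambda\int_0^1(W\phi)^2\,du\ \le\ \int_0^1\frac{W(\phi^2)-(W\phi)^2}{r}\,du\tag{4}$$

*for all $\phi\in L^2[0,1]$ with $\int\phi=0$.*

The proof is in Section A.1.2. The right side of (4) vanishes for deterministic $W$. Hence, when $m\asymp n$, valid p–values cannot be consistent estimates of the oracle p–values. For $r\equiv1$, condition (4) says that the maximal correlation between the two is at most the limit of $\sqrt{m/(m+n)}$.

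Say that $W$ *keeps $u$ with probability $w(u)$* if it sends $u$ to $T(u)$ with probability $w(u)$, and otherwise to a point outside the range of $T$. Here $T$ is a one–to–one Borel map.

**Corollary 1.** *If such a kernel is attainable at $r$, then $w\le 1/(1+\lambda r)$ almost everywhere.*

The bound is the limiting probability that an observation with score $u$ comes from $P$. Theorem 1 attains its histogram version up to the factor $1-9\epsilon$.

### 3.3 The Error Exponent

**Theorem 3.** *Consider a $\delta$–valid scheme based on ranks, and an interval $E\subset[0,1]$ of length $1/K$. Suppose that, when all scores are i.i.d. uniform,*

$$\frac1n\sum_{i=1}^n\mathbb P(p_i\in E\mid S_i\in E)\ge\rho>0.$$

*If $k=\lceil2(m+n)/(\rho K)\rceil\le n$, then*

$$\delta\ge\frac13\binom nkK^{-k}(1-1/K)^{n-k}.$$

The proof is in Section A.1.3. For $2\le K\le n$ the bound is at least $\frac13(n/(kK))^ke^{-2n/K}$. This is $e^{-O(m/K)}$ when $m\asymp n$ and $\rho$ is fixed. In that regime our procedure satisfies the hypothesis for $E=[1-1/K,1]$ whenever (3) is small. So for fixed $\epsilon$, the order $m/K$ of the exponent in (3) cannot be improved.

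## 4 Estimation of $\alpha_0$

### 4.1 Arbitrary Classifiers

In Model (1), the ideal p–values outside the pilot are i.i.d. given the pilot. Their density $\tilde r$ is a mixture with weight exactly $1-\alpha$ on the uniform density. This is the classical known–null model, and its identifiable proportion is $\tilde\alpha_0=1-\min\tilde r$.

**Theorem 4.** *Assume Model (1).*

*(a) Always $\tilde\alpha_0\le\alpha_0$. Consequently, take any lower confidence bound for the identifiable proportion that has coverage $1-\beta$ for all i.i.d. samples with a known uniform null. Applied to the $p_i$ outside the pilot, it has coverage at least $1-\beta-\delta$ for $\alpha_0$.*

*(b) For a regular pilot, $\tilde r=G(B_b)/G_L(B_b)$ on $I_b$ for each $b\ge1$. Moreover, for every $t$ that makes the denominator positive,*

$$\tilde\alpha_0\ge1-\frac{F(C_n>t)}{F_1(C_n>t)-2/K}.$$

*(c) Suppose $K\to\infty$ and $\delta\to0$. If, for $X\sim F$, $C_n(X)$ converges in probability to a strictly increasing function of $f_1(X)/f(X)$, then $\tilde\alpha_0\to\alpha_0$ in probability.*

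The proof is in Section A.1.4. The error of any one–dimensional estimator is thus its known–null error at $\tilde r$ plus the bias $\tilde\alpha_0-\alpha_0$. Part (c) removes the bias without a rate for the classifier and without bounded score densities.

By part (b), the local FDR $(1-\alpha)/\tilde r$ on $I_b$ equals the average of $C_{01}$ over the cell $B_b$ under $F$. An estimate of it can therefore be used to classify all of $U$, including the erased observations.

### 4.2 Equivalence with Multiple Testing

With some smoothness, one can simulate draws from the oracle p–value distribution itself. Let $\mathcal R_\Lambda$ be the set of $\Lambda$–Lipschitz densities $r$ on $[0,1]$ with $1/\Lambda\le r\le\Lambda$. Consider two experiments with parameter $r\in\mathcal R_\Lambda$.

- In $\mathrm{MT}(N)$ one observes $N$ independent draws from $r$.
- In $\mathrm{PU}(m,n)$ one observes the joint ranks of $m$ positive and $n$ unlabeled scores, where the oracle p–values have density $r$.

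The deficiency $\Delta(\mathcal E,\mathcal F)$ is the infimum, over randomized rules, of the worst case total variation error in simulating $\mathcal F$ from $\mathcal E$.

**Theorem 5.** *For $\Lambda\ge1$ and $\eta\in(0,1)$ there is a constant $A'$ with the following properties.*

*(a) If $N\le(1-\eta)n$, then*

$$\Delta(\mathrm{PU}(m,n),\mathrm{MT}(N))\le A'\sqrt{N/m}+A'e^{-n/A'}.$$

*(b) The deficiency $\Delta(\mathrm{MT}(N),\mathrm{PU}(m,n))$ is zero if $n\le N$, and is at most $A'\sqrt{m/N}$ for every $n$.*

The proof is in Section A.1.5. Take any functional of $r$, such as $1-\min r$, and any subclass of $\mathcal R_\Lambda$. An accuracy that is achievable in one experiment is achievable in the other, at an arbitrarily small cost in confidence, with $N$ and $\min(m,n)$ differing by a constant factor. Upper and lower bounds on rates therefore transfer in both directions. When $m/n\to\infty$, only a vanishing fraction of the unlabeled sample is lost.

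## 5 Worked Examples

### 5.1 Efficiency

At $m=n$ and $F=F_1$, about half of $U$ is erased. This costs almost no information.

Fix $K$, let $n/m\to\lambda$, and let $\epsilon\to0$ slowly. Write $r_b=G(B_b)/q_b$, and estimate it by the height of the p–value histogram on $I_b$, leaving out the pilot. Given the pilot, the ideal counts are multinomial with probabilities $c_br_b$, and $c_b\sim q_b/(1+\lambda r_b)$. By the delta method, the estimates of $(\log r_b)_{b\le K}$ have asymptotic covariance matrix

$$\operatorname{diag}\left(\frac1{nq_br_b}+\frac1{mq_b}\right)-\frac1n\mathbf 1\mathbf 1^\top.$$

The maximum likelihood estimator from the unthinned cell counts of both samples has the same matrix with $1/n+1/m$ in place of the last $1/n$. Every contrast of the $\log r_b$ is therefore estimated with full efficiency. For a single cell, as in Storey's estimator $1-\hat r_K$, the variance grows by a factor of at most $K/(K-1)$.

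### 5.2 Procedures Calibrated for a Known Null

At $n=3m$, Fisher's test of nominal level 5% has asymptotic level 20.5% on ordinary conformal p–values (Bates et al., 2023). On the output of Section 2.3, its level is within $\delta$ of 5%. Likewise, by Theorem 4, the finite sample lower confidence bound of Patra and Sen (2016) can be used with its original critical values, whatever classifier produced the scores.

## 6 Conclusion

A classifier reduces PU learning to one dimension, and thinning reduces it further to multiple testing with a known null. The same function governs both steps: the probability of belonging to $P$ is the ideal score, and it is also the largest probability with which an observation can be kept.

The results have limits. The constants in (3) are not optimized, the bound is uninformative at moderate sample sizes, and we have not studied the procedure numerically. The output is randomized, and the classifier must be trained on separate data. Theorem 5 needs a Lipschitz likelihood ratio, although Theorems 1 and 4 do not. The best dependence on $\epsilon$ in (3) remains open.

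## References

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* 11.

Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Garg, S., Wu, Y., Smola, A., Balakrishnan, S. and Lipton, Z. (2021). Mixture proportion estimation and PU learning: a modern approach. *NeurIPS*.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32.

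Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms* 50.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Langaas, M., Lindqvist, B. H. and Ferkingstad, E. (2005). Estimating the proportion of true null hypotheses, with application to DNA microarray data. *J. R. Stat. Soc. B* 67.

Lin, Z. and Long, J. P. (2018). A flexible procedure for mixture proportion estimation in positive–unlabeled learning. arXiv:1801.09834.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.

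Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Stat.* 16.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* 34.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78.

Ramaswamy, H., Scott, C. and Tewari, A. (2016). Mixture proportion estimation via kernel embeddings of distributions. *ICML*.

Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.

Song, Z., Jin, Y. and Candès, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

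Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* 64.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

---

# Technical Notes

## A.1 Proof of Theorems

### A.1.1 Proof of Theorem 1

Put $\gamma_b=\ell/(\ell+k_b)$.

**The cells.** The vector $(q_b)$ has the law of $(\Gamma_b/\sum_j\Gamma_j)$ for independent Gamma$(\ell_0,1)$ variables $\Gamma_b$. The pilot is regular if every $\Gamma_b/\ell_0$ is within $\epsilon/3$ of one. By Chernoff's bound this fails with probability at most $2Ke^{-a\epsilon^3M}$. For a regular pilot,

$$(1-4\epsilon)\gamma_b\le w_b\le(1-2\epsilon)\gamma_b.\tag{A.1}$$

**The unlabeled counts.** Given the cells, $N_b'$ is Binomial$(N_b,\epsilon)$. By Bernstein's inequality, outside probability $2Ke^{-a\epsilon^3M}$,

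$$|N_b'/\epsilon-N_b|\le\epsilon(N_b+M)/2\quad\text{for all }b.$$

On this event,

$$k_b+N_b'\ge(1+\epsilon)N_b'/\epsilon+\epsilon M\ge N_b,$$

so every remaining unlabeled observation receives a bit. Also

$$(1-\epsilon/2)N_b\le k_b\le(1+\epsilon)N_b+2\epsilon M.$$

Since $(1-4\epsilon)M\le\ell\le(1-3\epsilon)M$, this gives $(1-5\epsilon)\widehat C_b\le\gamma_b\le\widehat C_b$. With (A.1) we obtain the stated bounds on $w_b$.

**The positive counts.** Given a regular pilot, the number of remaining positives in $B_b$ is binomial with mean at least $(1-2\epsilon)M$. All these numbers are at least $\ell$ outside probability $Ke^{-\epsilon^2M/2}$. Up to this error, we may therefore extend the remaining positives to an infinite i.i.d. sequence.

**The bits.** Condition on a regular pilot. For the infinite sequence, arrivals in different cells form independent Poisson processes of rates $q_b$. Hence the $T_b$ are independent, and $c_bT_b$ is $w_b$ times a Gamma$(\ell,1)$ variable.

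By (A.1), Lemma 3 applies in each cell. Moreover,

$$k_b\gamma_b\ge\min(k_b,\ell)/2\ge\epsilon M/2.$$

So all the bits can be coupled with independent Bernoulli$(w_b)$ variables, with failure probability at most $A\sum_bk_b\,e^{-a\epsilon^4M}$. Finally,

$$\mathbb E\sum_bk_b\le n+\epsilon m+K\le m+n.$$

Adding the four errors gives (3).

**Validity.** Now let the scores in $H$ be i.i.d. from $G_L$. Given a regular pilot, the ideal output treats observations independently. A null outside the pilot lands in $I_b$ with probability $q_bw_b=c_b$ for $b\ge1$, and hence in $I_0$ with probability $c_0$. Its p–value is therefore uniform. Nulls in the pilot receive fresh uniform variables, as do all observations when the pilot is not regular.

Thus $(p_i^*)_{i\in H}$ are i.i.d. uniform and independent of the other outputs. Integrating the coupling over the null scores completes the proof. $\square$

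### A.1.2 Proof of Theorem 2 and Corollary 1

**Part 1: Necessity.** Let $\mathbb P_n$ be the law of the scores and outputs under the given pair. For bounded measurable $\xi$ and continuous $\phi$,

$$\frac1n\sum_i\xi(S_i)\phi(p_i)\to\int\xi\,(W\phi)\,r\,du\quad\text{in probability}.\tag{A.2}$$

For continuous $\xi$ this is the hypothesis. The general case follows by approximating $\xi$ in $L^1(G)$.

Take bounded $g,h$ with $\int g=\int hr=0$. Let $\mathbb Q_n$ be the law obtained when positive scores have density $g_n=1+g/\sqrt n$ and unlabeled scores have density $r_n=r(1+h/\sqrt n)$. By local asymptotic normality (van der Vaart, 1998, Chapters 6 and 7), $\log(d\mathbb Q_n/d\mathbb P_n)$ converges under $\mathbb P_n$ to $N(-I/2,I)$, where

$$I=\int h^2r+\lambda^{-1}\int g^2.$$

By contiguity, (A.2) also holds under $\mathbb Q_n$. In addition, the total variation distance between $\mathbb P_n$ and $\mathbb Q_n$ tends to that between $N(0,1)$ and $N(\sqrt I,1)$.

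Work under $\mathbb Q_n$. Put $\kappa=\frac12\inf r$ and $\rho_n=g_n/r_n$. Given the scores and outputs, draw independent marks $H_i\sim\text{Bernoulli}(\kappa\rho_n(S_i))$, which is possible for large $n$.

Unconditionally the marks are i.i.d. Bernoulli$(\kappa)$. Given the marks, the marked scores are i.i.d. with the null density $g_n$ and independent of the other scores. By validity, the marked p–values are within $\delta_n$ of i.i.d. uniform.

It follows that $n^{-1}\sum H_i\phi(p_i)\to\kappa\int\phi$. By (A.2) and Chebyshev's inequality for the marks, the same average tends to $\kappa\int W\phi$. So $W$ preserves the uniform distribution.

Now let $\phi$ be continuous with $\int\phi=0$, and put $v=\int W(\phi^2)/r$. Write

$$n^{-1/2}\sum_iH_i\phi(p_i)=\kappa Z_n'+R_n,\qquad Z_n'=n^{-1/2}\sum_i\rho_n(S_i)\phi(p_i).$$

By validity the left side converges to $N(0,\kappa\int\phi^2)$. Given the scores and outputs, $R_n$ is a sum of independent centered terms of size $O(n^{-1/2})$. By (A.2), its conditional variance tends to $\kappa\int\phi^2-\kappa^2v$. Its conditional characteristic function therefore converges in probability to the corresponding Gaussian one. Dividing characteristic functions shows that $Z_n'\Rightarrow N(0,v)$.

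The statistic $Z_n=n^{-1/2}\sum\phi(p_i)/r(S_i)$ does not depend on $g$ or $h$. Since $\sqrt n(1/r-\rho_n)\to(h-g)/r$ uniformly, (A.2) gives

$$Z_n\Rightarrow N\left(\int(h-g)W\phi,\ v\right)\quad\text{under }\mathbb Q_n.$$

Taking $g=h=0$ shows that the limit under $\mathbb P_n$ is $N(0,v)$. Next take $h=(W\phi)/r$ and $g=-\lambda W\phi$, which is allowed because $\int W\phi=0$. Then both the limiting mean and $I$ equal

$$J=\int(1/r+\lambda)(W\phi)^2.$$

Total variation does not increase under a statistic, and it is lower semicontinuous under weak convergence. So the distance between $N(0,v)$ and $N(J,v)$ is at most that between $N(0,1)$ and $N(\sqrt J,1)$. This forces $J\le v$, which is (4). Both sides of (4) are continuous in $\phi\in L^2$, because $W$ preserves the uniform distribution and $1/r$ is bounded.

**Part 2: Sufficiency.** By a diagonal argument, the attainable joint laws form a weakly closed set. It is therefore enough to attain approximations of $W$.

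*Reduction to finite alphabets.* First mix $W$ with a small multiple of the uniform distribution. By concavity of the variance, (4) becomes strict for $\phi\ne0$. Next record only which of $d$ equal intervals contains the output, and redraw the output uniformly in that interval. Finally, average the resulting probability vector over each of $K$ equal dyadic input intervals.

This gives positive probability vectors $W_1,\ldots,W_K\in\mathbb R^d$ with uniform average. Let $r_b$ be the average of $r$ on the $b$th input interval, and define

$$V=\frac1K\sum_b\frac{\operatorname{diag}(W_b)-W_bW_b^\top}{r_b},\qquad Q=\frac1K\sum_bW_bW_b^\top.$$

By martingale and dominated convergence, $V-\lambda Q$ is positive definite on $\mathbf 1^\perp$ for large $K$. Take any $\epsilon>0$ small enough that $\lambda Q\preceq(1-\epsilon)V$ on $\mathbf 1^\perp$.

*A kernel adapted to the null.* For $\theta\in\mathbf 1^\perp$ let $W_b^\theta(j)\propto W_b(j)e^{\theta_j/r_b}$. Let $q^0$ be the uniform vector in $\mathbb R^K$. At $(q,\theta)=(q^0,0)$, the derivative of $\sum_bq_bW_b^\theta$ in $\theta$ is $V$. The implicit function theorem gives a smooth $\theta(q)$, defined for probability vectors near $q^0$, with

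$$\sum_bq_bW_b^{\theta(q)}=(1/d,\ldots,1/d).\tag{A.3}$$

Its derivative at $q^0$ in direction $h$ is $-\phi$, where $V\phi=\sum_bh_bW_b$.

*Simulating this kernel.* Let $q=q^0+h/\sqrt m$. The source experiment consists of $m-\lfloor\epsilon m\rfloor$ draws from $q$. The target consists of $k_b=\lfloor nr_b/K\rfloor$ draws from $W_b^{\theta(q)}$ for each $b$. Their limiting Fisher informations, as quadratic forms in $h$, are $(1-\epsilon)K\sum h_b^2$ and $\lambda\phi^\top V\phi$. The first dominates the second, because

$$(\phi^\top V\phi)^2=\Big(\sum_bh_bW_b^\top\phi\Big)^2\le K\sum_bh_b^2\cdot\phi^\top Q\phi\le\frac{1-\epsilon}{\lambda}K\sum_bh_b^2\cdot\phi^\top V\phi.$$

Drop one coordinate from each multinomial count vector, add uniform noise on the centered unit cube, and center and scale. By the multinomial local limit theorem and Scheffé's lemma, source and target converge in total variation to $N(h,\Sigma)$ and $N(Dh,\Sigma')$, uniformly for bounded $h$. Here $h$ is written in its first $K-1$ coordinates, $D$ is a fixed matrix, and $\Sigma,\Sigma'$ are nonsingular.

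The information inequality reads $D^\top\Sigma'^{-1}D\preceq\Sigma^{-1}$, or equivalently $D\Sigma D^\top\preceq\Sigma'$. Following the classical comparison of normal experiments (Hansen and Torgersen, 1974), multiply the source by $D$ and add independent $N(0,\Sigma'-D\Sigma D^\top)$ noise. Then undo the centering and scaling, round to counts, and order the draws at random. This simulates the target with error $o(1)$, uniformly for bounded $h$.

*The scheme.* Form $K$ cells from the empirical $b/K$ quantiles of $\lfloor\epsilon m\rfloor$ positives. Their null probabilities $q$ satisfy $\sqrt m(q-q^0)=O_P(1)$, with a law that does not depend on $G_L$. The cells of the remaining positives provide the source experiment.

Set aside each unlabeled observation with probability $\epsilon$ and give it a uniform p–value. If more than $\epsilon(1+\epsilon/2)nr_b/K$ of these lie in some cell $b$, give all observations independent uniform p–values. Otherwise, give the $j$th remaining observation of cell $b$ a uniform point in the output interval named by the $j$th simulated draw for that cell.

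By Chebyshev's inequality, the probability that the check passes while some cell has more than $k_b$ remaining observations tends to zero, uniformly in the unlabeled scores. The output may be arbitrary on that event. Up to a uniform $o(1)$ error, and given the data set aside, the remaining observations therefore either receive independent uniforms or pass independently through $W^{\theta(q)}$. By (A.3), the scheme is $o(1)$–valid.

Under the given pair, the check passes with probability tending to one, and $\theta(q)\to0$ in probability. The limiting kernel is the discretized kernel mixed with weight $\epsilon$ on the uniform distribution. Letting $\epsilon\to0$ and undoing the three approximations finishes the proof. $\square$

**Proof of Corollary 1.** Suppose $\{w>1/(1+\lambda r)\}$ has positive measure. Choose a bounded $\psi$, nonzero in $L^2$ and supported on this set, with $\int w\psi=0$. Let $\phi=\psi\circ T^{-1}$ on the range of $T$ and $\phi=0$ elsewhere. Then $W\phi=w\psi$, $W(\phi^2)=w\psi^2$ and $\int\phi=\int W\phi=0$. So (4) gives

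$$\int w\psi^2\{\lambda w-(1-w)/r\}\,du\le0.$$

The integrand is positive wherever $\psi\neq0$, a contradiction. $\square$

### A.1.3 Proof of Theorem 3

Let $D$ be the number of p–values in $E$, and let $Y$ be the number of the $m+n$ scores in $E$. Write $\beta_{n,k}$ for the Binomial$(n,1/K)$ probability of $k$. Ranks are independent of order statistics, so $D$ is independent of $Y$. Hence

$$\sum_i\mathbb P(S_i\in E,\,p_i\in E,\,D=k)\le\mathbb E\,Y\cdot\mathbb P(D=k)\le\frac{m+n}K(\beta_{n,k}+\delta).$$

For a lower bound, fix $S_i=u$ and apply validity with every other index null:

$$\mathbb P(p_i\in E,\,D=k\mid S_i=u)\ge\mathbb P(p_i\in E\mid S_i=u)\,\beta_{n-1,k-1}-2\delta.$$

Integrate over $u\in E$ and sum over $i$. Since $(n/K)\beta_{n-1,k-1}=k\beta_{n,k}$, the sum above is at least $k\rho\beta_{n,k}-2n\delta/K$. Therefore

$$\Big(k\rho-\frac{m+n}K\Big)\beta_{n,k}\le\frac{3(m+n)}K\,\delta.$$

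The claim follows from $k\rho\ge2(m+n)/K$. $\square$

### A.1.4 Proof of Theorem 4

(a) Given the pilot, the ideal output applies one Markov kernel to each remaining observation, and this kernel maps $F_1$ to the uniform distribution. Since $F\ge(1-\alpha_0)F_1$, we have $\tilde r\ge1-\alpha_0$. Apply the confidence bound conditionally on the pilot and use Theorem 1.

(b) The probability of $I_b$ is $G(B_b)w_b=c_bG(B_b)/q_b$, which gives the density. Now consider the cells contained in $\{C_n>t\}$. At most one cell straddles the boundary of this set, so their union has $F_1$–probability at least $F_1(C_n>t)-2/K$. Its $F$–probability is at most $F(C_n>t)$. For one of these cells, $G(B_b)/q_b$ is no larger than the ratio for the union.

(c) Let $\kappa=1-\alpha_0>0$, and let $Y=\psi(f_1/f)$ be the limit of $C_n$, with $\psi$ strictly increasing. Fix $\eta>0$. Choose $t$ strictly between $\psi(1/(\kappa+2\eta))$ and $\psi(1/(\kappa+\eta))$ with $F(Y=t)=0$.

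Then $F_1(Y>t)>0$, and $f\le(\kappa+2\eta)f_1$ on $\{Y>t\}$. The $F$–measure of the symmetric difference of $\{C_n>t\}$ and $\{Y>t\}$ tends to zero in probability. The same holds for $F_1\le F/\kappa$. So (b) gives $\tilde\alpha_0\ge\alpha_0-2\eta-o_P(1)$, and (a) gives the matching upper bound. $\square$

### A.1.5 Proof of Theorem 5

Here $A'$ depends only on $\Lambda$ and $\eta$ and may change between occurrences. Since only ranks are used, we may take $G_L$ uniform.

(a) Put $\epsilon=\eta/20$ and $K=\lceil\sqrt m\rceil$. Use only

$$n'=\min\{n,\lfloor\epsilon m/(2\Lambda)\rfloor\}$$

unlabeled observations. We may assume that $m$ is large and $N\le(1-\eta)n'$. Otherwise $N/m$ is bounded below and the claim is trivial.

Run the procedure of Section 2.3. Given regular cells, $N_b$ is binomial with mean at most $0.55\,\epsilon M$. Thus, outside probability $A'e^{-\sqrt m/A'}$, the conclusions of Theorem 1 hold and $N_b\le\epsilon M$ for all $b$. On this event $w_b\ge1-10\epsilon$, so

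$$c_b\ge c:=(1-11\epsilon)/K\quad\text{for all }b\ge1.$$

Condition on a regular pilot with this last property and work with the ideal output. Thin again, letting each kept observation in $B_b$ survive with the known probability $c/c_b$. An observation outside the pilot then falls in $B_b$ and survives with probability $cr_b$, where $r_b=G(B_b)/q_b$. Its total survival probability is at least $c/\max_bq_b\ge1-12\epsilon$.

Apply Hoeffding's inequality to the size of the pilot and to the number of survivors. At least $(1-\eta)n'\ge N$ observations survive, outside probability $A'e^{-n'/A'}$.

Replace each survivor in $B_b$ by a uniform point of $((b-1)/K,b/K]$. Given the pilot and the set of survivors, these points are i.i.d. Their density $\hat r$ equals $r_b/\bar r$ on the $b$th interval, where $\bar r=K^{-1}\sum_br_b$.

Let $D$ be the largest distance between a cell boundary and the corresponding point $b/K$. The Lipschitz condition gives $|r_b-r(u)|\le\Lambda(D+1/K)$ on the $b$th interval. The same bound follows for $|\bar r-1|$. Since $r$ and $\bar r$ lie in $[1/\Lambda,\Lambda]$,

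$$\int(\hat r-r)^2/r\le A'(D+1/K)^2.$$

The left side bounds the Kullback–Leibler divergence. By Pinsker's inequality, the first $N$ points are within $A'\sqrt N(D+1/K)$ of $N$ draws from $r$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb ED\le A'/\sqrt m$. Adding the errors proves (a).

(b) If $n\le N$, generate $m$ uniform variables and take ranks.

For general $n$, exchange the roles of the samples. Treat the $N$ draws from $r$ as positives, and use arbitrarily many simulated uniform variables as the unlabeled set. If $R$ is the c.d.f. of $r$, the oracle p–values now have density

$$r^\dagger=1/(r\circ R^{-1})\in\mathcal R_{\Lambda^4}.$$

By (a), we can simulate $m$ draws from $r^\dagger$ with error at most $A'\sqrt{m/N}$. Append $n$ independent uniform variables. Up to this error, the result is the image under the increasing map $R$ of $m$ uniform draws and $n$ draws from $r$. Its ranks therefore simulate $\mathrm{PU}(m,n)$. $\square$

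## A.2 Lemmas

For every real $y$ we have $|1-y+ye^{i\theta}|^2=1-2y(1-y)(1-\cos\theta)$. Hence, for real $y_1,\ldots,y_k$, which need not lie in $[0,1]$,

$$\Big|\prod_j(1-y_j+y_je^{i\theta})\Big|\le\exp\Big\{-(1-\cos\theta)\sum_jy_j(1-y_j)\Big\}.\tag{A.4}$$

The first lemma treats a formal sum of Bernoulli variables, some of whose "probabilities" may exceed one. It is nearly a probability distribution if its total variance is large enough.

**Lemma 1.** *Let $y_1,\ldots,y_k\in[0,16]$ and $\mu=\sum y_j$. Suppose $\sum y_j(1-y_j)\ge\epsilon\mu$ for some $\epsilon\in(0,1]$. Then every coefficient $\sigma_s$ of $\Phi(z)=\prod(1-y_j+y_jz)$ satisfies $\sigma_s\ge-Ae^{-a\epsilon^3\mu}$.*

*Proof.* On the complex disc $|\zeta|\le1/100$, the function

$$\psi(\zeta)=\sum_j\log\{1+y_j(e^\zeta-1)\}$$

is analytic and bounded by $\mu$. By Cauchy's estimate, $|\psi'''|\le A_1\mu$ on $|\zeta|\le1/200$, where $A_1=6\cdot200^3$. Put $\tau_0=\epsilon/(2A_1)$. Since $\psi''(0)\ge\epsilon\mu$, we have $\psi''(\tau)\ge\epsilon\mu/2$ for real $|\tau|\le\tau_0$.

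For such $\tau$, Fourier inversion gives

$$\sigma_s=e^{\psi(\tau)-s\tau}\,\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi(e^{\tau+i\theta})}{\Phi(e^\tau)}e^{-is\theta}\,d\theta.\tag{A.5}$$

The ratio in the integral is a product as in (A.4), with parameters $\tilde y_j=y_je^\tau/(1-y_j+y_je^\tau)$. These satisfy $\sum\tilde y_j(1-\tilde y_j)=\psi''(\tau)$. So the integrand has modulus at most $\exp\{-2\psi''(\tau)\theta^2/\pi^2\}$.

In particular $|\sigma_s|\le e^{\psi(\tau)-s\tau}$. Taking $\tau=0$ gives $|\sigma_s|\le1$. We may therefore assume that $\epsilon^3\mu$ exceeds a large absolute constant.

*Case 1: $s\ge\psi'(\tau_0)$ or $s\le\psi'(-\tau_0)$.* Take $\tau=\tau_0$ or $\tau=-\tau_0$ respectively. Since $\psi(0)=0$, Taylor's formula gives

$$\psi(\tau)-s\tau\le\psi(\tau)-\tau\psi'(\tau)\le-\epsilon\mu\tau_0^2/4.$$

Hence $|\sigma_s|\le e^{-a\epsilon^3\mu}$.

*Case 2: $s=\psi'(\tau)$ for some $|\tau|<\tau_0$.* Put $v=\psi''(\tau)$ and $\theta_0=(A_1\mu)^{-1/3}\le1/400$. For $|\theta|\le\theta_0$, the integrand in (A.5) equals $\exp(-v\theta^2/2+R)$ with $|R|\le1/6$. Its real part is then at least $\frac12e^{-v\theta^2/2}$. With $x_0=\theta_0\sqrt v$, the integral is at least

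$$v^{-1/2}\left(\frac12\int_{|x|\le x_0}e^{-x^2/2}dx-\int_{|x|>x_0}e^{-2x^2/\pi^2}dx\right).$$

This is positive because $x_0\ge a(\epsilon^3\mu)^{1/6}$ is large. So $\sigma_s>0$. $\square$

In the next two lemmas, $k\ge1$, $\ell\ge2$, and

$$\gamma=\frac{\ell}{\ell+k},\qquad\nu=k\gamma\le\ell,\qquad u=\frac{t}{\ell\gamma}.$$

**Lemma 2.** *The polynomial (2) factors as $\Phi_t(z)=\prod_{j=1}^k(1-y_j+y_jz)$, where*

$$0<y_j\le16u,\qquad\sum_jy_j=\nu u,\qquad\sum_jy_j(1-y_j)\ge\nu u(1-u).$$

*Proof.* Put $d=\ell-1$. By the series for the Laguerre polynomial (Szegő, 1975, Section 5.1),

$$\Phi_t(z)=L_k^{(d)}(t(1-z))\big/L_k^{(d)}(0).$$

By the three–term recurrence, the zeros $x_1,\ldots,x_k$ of $L_k^{(d)}$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $2j+d+1$ for $0\le j<k$, and its off–diagonal entries are $\sqrt{j(j+d)}$ for $1\le j<k$. For $0\le j\le k$,

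$$\sqrt{j(j+d)}=\sqrt{(j+d/2)^2-d^2/4}\le j+\frac d2-\frac{d^2}{8k+4d}.$$

Gershgorin's theorem gives $x_j\ge d^2/(4k+2d)\ge\ell\gamma/16$. So the factorization holds with $y_j=t/x_j\in(0,16u]$.

The coefficients of $z-1$ and $(z-1)^2$ in (2) give

$$\sum_jy_j=\frac{kt}\ell=\nu u,\qquad\sum_{i\ne j}y_iy_j=\frac{k(k-1)t^2}{\ell(\ell+1)}.$$

Therefore

$$\sum_jy_j^2=\frac{kt^2}{\ell^2}\cdot\frac{k+\ell}{\ell+1}\le\nu u^2.\qquad\square$$

**Lemma 3.** *Let $\epsilon\le1/20$ and $\gamma/2\le w\le(1-2\epsilon)\gamma$. Let $t=w\Gamma$ with $\Gamma\sim\mathrm{Gamma}(\ell,1)$. Then the output of $\mathrm{Coins}(t;k,\ell)$ is within total variation distance $Ake^{-a\epsilon^3\nu}$ of $k$ independent Bernoulli$(w)$ variables.*

*Proof.* Both strings are uniform given their number of ones, so it is enough to compare these numbers. Since $\mathbb E\Gamma^j=\ell(\ell+1)\cdots(\ell+j-1)$,

$$\mathbb E\,\Phi_t(z)=(1-w+wz)^k.\tag{A.6}$$

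Thus the signed coefficients of $\Phi_t$ average exactly to the binomial law. The routine departs from them in two ways. It takes positive parts, and it acts only on the event $\mathcal G=\{1/4\le u\le1-\epsilon\}$.

*Positive parts.* On $\mathcal G$, Lemma 2 shows that Lemma 1 applies with $\mu=\nu u\ge\nu/4$. The coefficients sum to $\Phi_t(1)=1$. Taking positive parts and normalizing changes them, in $\ell^1$ norm, by at most twice their negative mass. This is at most $Ake^{-a\epsilon^3\nu}$.

*The probability of $\mathcal G^c$.* Put $x=\Gamma/\ell$ and $Y=\ell(x-1-\log x)$. Note that $u=(w/\gamma)x\le x$. Chernoff's bound gives $\mathbb P(Y\ge y)\le2e^{-y}$, and integrating the tail gives

$$\mathbb E[e^{Y/2};\,Y\ge y]\le4e^{-y/2}.\tag{A.7}$$

On $\mathcal G^c$ we have $|x-1|>\epsilon$, and hence $Y\ge\ell\epsilon^2/4$. In particular, $\mathbb P(\mathcal G^c)\le2e^{-\epsilon^2\nu/4}$.

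*The signed mass on $\mathcal G^c$.* By (A.6), it remains to bound the coefficients of

$$\Psi(z)=(1-w+wz)^k-\mathbb E[\Phi_t(z);\mathcal G]=\mathbb E[\Phi_t(z);\mathcal G^c].$$

Let $z=e^{i\theta}$ and $h=1-\cos\theta$. By (A.4) and Lemma 2, for every $t$,

$$\log|\Phi_t(z)|\le-h\nu u(1-u).\tag{A.8}$$

If $h>\epsilon/32$, use the first expression for $\Psi$. We have $kw(1-w)\ge\epsilon\nu$, and $u(1-u)\ge\epsilon/4$ on $\mathcal G$. So (A.4) and (A.8) give $|\Psi(z)|\le2e^{-\epsilon^2\nu/128}$.

If $h\le\epsilon/32$, use the second expression. We claim that $\log|\Phi_t(z)|\le Y/2$ on $\mathcal G^c$. There are three cases, and in the last two we use $Y\ge\ell(x-1)^2/(2x)$ for $x\ge1$.

- If $x<1$, then $u<1$, and the right side of (A.8) is at most zero.
- If $1+\epsilon<x\le2$, the right side of (A.8) is at most $2h\ell(x-1)\le\epsilon\ell(x-1)/16\le Y/2$.
- If $x>2$, the factorization in Lemma 2 gives $\log|\Phi_t(z)|\le\nu u|z-1|\le\ell x\sqrt{2h}\le\ell x/16\le Y/2$.

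By (A.7), $|\Psi(z)|\le4e^{-\epsilon^2\ell/8}$.

Thus $|\Psi|\le4e^{-\epsilon^2\nu/128}$ on the whole unit circle. The same bound holds for each of its $k+1$ coefficients. Adding the three errors proves the lemma. $\square$
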